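\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\numberwithin{equation}{section}
\newcommand{\tv}{\tilde v}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\pf}{\noindent\underline{Proof:} }

\title{Existence of Insider Trading Equilibrium with a non-fiduciary
market maker:\\ general asset values and fees of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Kyle's (1985) model in continuous time when the market maker adds to the fair value a fee that depends on the accumulated order flow, as in Aase and \O ksendal (2019). We prove that an equilibrium with a Markov pricing rule exists for every non-constant asset value of finite variance, and for every fee in a class of smooth schedules that contains their linear fee, whatever its size. The insider may randomize, and may use block trades and trades of infinite variation, on which the fee is computed as if the orders had been split. The equilibrium is regular, in the sense that optimality follows from a Bellman inequality. In every regular equilibrium the value is revealed by the horizon, and the insider earns at least as much as against a fiduciary. As the linear fee grows, price discovery is pushed to the horizon and the difference between the two parties' profits tends to zero. An example with a heavy-tailed value and a fee that is withdrawn late shows that the market maker can nevertheless earn more than the insider.
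\end{abstract}

\section{Introduction}

Kyle (1985) described how one informed trader feeds her information into prices when the value of the asset is normally distributed. Back (1992) showed that normality is not needed in continuous time, and so opened the model to bonds, takeover targets and other assets with skewed or bounded payoffs. Both authors let the market maker quote the conditional expectation of the value, and he earns nothing on average.

Aase and Gjesdal (2016), in one period, and Aase and \O ksendal (2019), in continuous time, let him charge a fee. In the second paper the price is the fair value plus $\kappa(T-t)y_t$, where $y_t$ is the accumulated order flow. The question is whether an intermediary who only sees the orders can then earn more than a trader who knows the value. Their value is normal, and their insider chooses a deterministic trading intensity, to which the market maker's filter adjusts. They derive a first order condition for this intensity and study it numerically. This leaves open whether the market has an equilibrium when the insider can trade as she likes and her deviations are not observed. It also leaves open what happens without normality.

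In this paper we prove the counterpart of Back's existence theorem for this market. Theorem \ref{T1} gives an equilibrium for every non-constant value of finite variance and every fee satisfying Assumption \ref{A}. The fee may be nonlinear and need not be small. The law of the value may have atoms, gaps or heavy tails.

Back's method does not apply. It uses a pricing rule that leaves the insider indifferent to the timing of her trades, and an order flow that is a Brownian motion. With the linear fee, indifference would force the fair value $M(t,y)$ to solve $\partial_tM+\frac12\sigma^2\partial_{yy}M=\kappa y$, and the order flow would have the drift $-\kappa y/\partial_yM$. Thus the law of the order flow depends on the unknown rule, and the drift is singular where the rule is flat. If the value is bounded, the equation has no acceptable solution for any $\kappa>0$.

Where the fair value is flat, the insider wants to take over the market maker's position at once. We therefore allow block trades and trades of infinite variation, and we extend the cost of the fee to them by continuity. This is a modeling choice, and we do not claim existence among absolutely continuous strategies alone. It gives the insider no extra profit in equilibrium, since strategies with bounded trading rates come arbitrarily close (Proposition \ref{Pac}).

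We then compare the two parties. The results hold in every \emph{regular} equilibrium (Definition \ref{Dreg}), which includes those of Theorem \ref{T1}. The fee never hurts the insider. With a fee $k_ty_t$, $k$ nonincreasing, the market maker can be ahead only if $\int k_t\sigma_t^2dt$ exceeds the insider's profit in Back's model (Theorem \ref{T2}). All information is revealed by the horizon, a property that Aase and \O ksendal assume. But as $\kappa\to\infty$, nothing is revealed at any fixed earlier date, and the two parties share the fee revenue equally (Theorem \ref{T3}). In an explicit normal equilibrium the insider is ahead for every $\kappa$. In an example with heavy tails and a different time profile of the fee, the market maker is ahead.

There are other models of dealers who earn a rent. Bondarenko (2001), Nishide (2006) and Kim, Choi and Lim (2026) study oligopolies of market makers with normal values and linear strategies. In the last paper the insider's orders also have a Brownian part when this is permitted. Lehalle, Neuman and Shlomov (2021) treat spread revenue in one period. Risk averse dealers, who also produce a mean reverting order flow, are studied by \c{C}etin and Danilova (2016) and by Back, Cocquemas, Ekren and Lioui (2021). \c{C}etin (2023) penalizes the insider's trading rate; there the order flow remains Brownian. We know of no earlier existence theorem for an order flow fee in continuous time with a non-normal value.

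Our approach is convex analysis. From Back et al.\ (2021) we take the expression of the insider's profit as a convex conjugate. We measure trading gains by the forward integral of Russo and Vallois (1993), used in Kyle's model by Aase, Bjuland and \O ksendal (2007). Extending a trading cost by continuity is a device from optimal execution; see Ackermann, Kruse and Urusov (2024). There are two new ingredients. One is the backward step (\ref{step}), which keeps the fair value monotone and a martingale however large the fee is. The other is Lemma \ref{Luni}, which shows that the insider's gain survives the passage to the limit without any smoothness of the limit.

The paper is organized as follows. Section 2 sets up the model and Section 3 proves a verification result. Section 4 contains the existence theorem. Profits are treated in Section 5 and price informativeness in Section 6. Section 7 gives two examples, Section 8 lists open questions, and Section 9 concludes. The longer proofs are in three appendices.

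\section{The Model}

An asset is traded on $[0,T]$, and its value $\tv$ is announced at $T$. We assume that $\tv$ is not constant and has finite variance $\sigma_{\tv}^2$. Subtracting a constant, we take $E\tv=0$. The noise traders' cumulative order is $z_t=\int_0^t\sigma_s\,dB_s$, where $\sigma$ is deterministic, continuous and positive on $[0,T]$. The insider has a filtration $(\G_t)$ such that $\tv$ is $\G_0$-measurable and $B$ is a $(\G_t)$-Brownian motion. The filtration may contain further randomness, and we regard it as a part of her strategy. Her position is $x_t$, and the market maker observes
\[
y_t=x_t+z_t,\qquad \F^y_t=\sigma(y_s;\,s\le t).
\]
He sets the price
\begin{equation}
p_t=m_t+u(t,y_t),\qquad m_t=M(t,y_t).
\end{equation}
The \emph{valuation rule} $M$ is a Borel function on $(0,T)\times\R$, nondecreasing in $y$, and is to be found. The \emph{fee} $u$ is given. With it we associate the function
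\begin{equation}
c(t,y)=-\int_0^y\partial_tu(t,\eta)\,d\eta-\tfrac12\sigma_t^2\,\partial_yu(t,y).
\end{equation}

\begin{assumption}\label{A}
(i) $u$ is $C^1$ on $[0,T]\times\R$, $u(T,\cdot)=0$, $|\partial_yu|\le C$ and $|\partial_tu|\le C(1+|y|)$.

(ii) There is $R\ge0$ such that, for every $t$, $c(t,\cdot)$ is nondecreasing on $[R,\infty)$ and nonincreasing on $(-\infty,-R]$.
\end{assumption}

Here and below $C$ is a constant that may change from line to line. The function $c$ is continuous and $|c|\le C(1+y^2)$. The assumption covers every \emph{proportional fee}, by which we mean $u=k_ty$ with $k$ nonincreasing, $C^1$ and $k_T=0$. In that case
\begin{equation}\label{cprop}
c(t,y)=\tfrac12|k_t'|y^2-\tfrac12\sigma_t^2k_t .
\end{equation}
It also covers bounded fees such as $\kappa(T-t)\tanh y$, $\kappa\ge0$.

Suppose first that $dx_t=\theta_tdt$ with $E\int_0^T(\theta_t^2+m_t^2)dt<\infty$. It\^o's formula for $\int_0^yu(t,\eta)d\eta$ gives
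\begin{equation}\label{ito}
\int_0^Tu(t,y_t)\,dy_t=\int_0^Tc(t,y_t)\,dt .
\end{equation}
Hence the insider's expected profit is
\begin{equation}\label{acprofit}
E\int_0^T(\tv-p_t)\theta_t\,dt=E\int_0^T(\tv-m_t)\theta_t\,dt-E\int_0^Tc(t,y_t)\,dt .
\end{equation}
For her, the fee acts as a running cost on the order flow.

We now extend (\ref{acprofit}). A progressively measurable $x$ is \emph{admissible} for $M$ if $E\int_0^T(x_t^2+m_t^2)dt<\infty$. All processes are set equal to zero for $t\le0$, and $m_t=\tv$ for $t\ge T$. We write $\Delta_hX_t=X_t-X_{t-h}$ for $0<h<T$, and put
\begin{equation}\label{Ih}
I_h(x)=\frac1hE\int_0^Tx_t(m_{t+h}-m_t)\,dt=\frac1hE\int_0^T(\tv-m_t)\,\Delta_hx_t\,dt .
\end{equation}
The insider's profit is
\begin{equation}\label{JI}
J^I(x)=\limsup_{h\downarrow0}I_h(x)-E\int_0^Tc(t,y_t)\,dt .
\end{equation}
For the strategies considered first this is (\ref{acprofit}). The first term is the expected forward integral of $x$ with respect to $m$. It follows Kyle's timing, in which an order is filled at the fair value that prevails after it has arrived. The second term is the unique extension of the expected fee that is continuous in $x\in L^2(dt\times dP)$. In other words, the fee on an irregular order is the fee that would be paid if the order were split and executed quickly.

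\begin{definition}
A valuation rule $M$ and an admissible $x$ form an \emph{equilibrium} if $J^I(x)\ge J^I(x')$ for all $x'$ admissible for $M$, and
\begin{equation}\label{rat}
M(t,y_t)=E[\tv\,|\,\F_t^y]\quad\text{a.s., for almost every }t .
\end{equation}
\end{definition}

The market maker gains $-\int y\,dp$. Under (\ref{rat}) the part $-\int y\,dm$ has mean zero. For absolutely continuous $x$, integration by parts and (\ref{ito}) turn the remaining part into
\begin{equation}\label{JM}
J^M=E\int_0^T\big(c(t,y_t)+\sigma_t^2\,\partial_yu(t,y_t)\big)dt .
\end{equation}
This too is continuous in $x$, and we use it as his profit in any equilibrium.

To see why irregular strategies arise, consider the limiting case $\tv=0$, $M=0$, $u=\kappa(T-t)y$, $\kappa>0$. By (\ref{cprop}) the insider wants $y\equiv0$. She achieves this only with $x=-z$.

\section{Some basic analysis}

\subsection{The Bellman inequality}

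\begin{definition}
A \emph{potential} is a Borel function $\Gamma:(0,T]\times\R\to\R$, convex in $y$ and extended by $\Gamma(0,0)=0$, such that
\begin{equation}\label{bell}
E\,\Gamma(t,y+z_t-z_s)\le\Gamma(s,y)+E\int_s^tc(r,y+z_r-z_s)\,dr
\end{equation}
for $0\le s<t\le T$ and all $y$, where $y=0$ if $s=0$. It \emph{generates} $M$ if $M(t,y)$ is always a subgradient of $\Gamma(t,\cdot)$ at $y$. We write $\Gamma^*(t,q)=\sup_y\{qy-\Gamma(t,y)\}$.
\end{definition}

For smooth $\Gamma$, (\ref{bell}) is the integrated form of
\begin{equation}\label{pde}
\partial_t\Gamma+\tfrac12\sigma_t^2\,\partial_{yy}\Gamma\le c .
\end{equation}
We cannot ask for equality everywhere. For a proportional fee, equality in (\ref{bell}) would give $M(t,y)+k_ty=E\,\partial_y\Gamma(T,y+z_T-z_t)$. This is impossible if the slopes of $\Gamma$ are bounded and $k_t>0$.

Apply Jensen's inequality in (\ref{bell}), sum over a partition of $[s,t]$, and let the mesh tend to zero. This gives
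\begin{equation}\label{mono}
\Gamma(t,y)\le\Gamma(s,y)+\int_s^tc(r,y)\,dr .
\end{equation}
With convexity it follows that $\Gamma$ is locally bounded on $(0,T]\times\R$, and is continuous at $(t,y)$ for all $t$ outside a countable set.

\begin{lemma}\label{Ldiff}
If $\Gamma$ is a potential, then $\Gamma(t,\cdot)$ is $C^1$ for almost every $t$.
\end{lemma}

\pf For a rational $q$ and a positive integer $\ell$, let $g(t)=\min_{|y|\le\ell}\{\Gamma(t,y)-qy\}$. By (\ref{mono}), $g(t)-Ct$ is nonincreasing. So for almost every $t$ all these countably many functions are differentiable at $t$.

Suppose that $\Gamma(t,\cdot)$ has a kink at $y_0$. Take $q$ strictly between the one-sided slopes, and $\ell\ge|y_0|$. For some $\varepsilon>0$ we have $\Gamma(t,y)-qy\ge g(t)+\varepsilon|y-y_0|$ for all $y$. Then (\ref{bell}) gives $g(t-h)\ge g(t)+\varepsilon E|\Delta_hz_t|-Ch$. Since $E|\Delta_hz_t|$ is of order $\sqrt h$, $g$ is not differentiable at $t$. $\quad\square$

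\subsection{The profit of the insider}

Let $\Gamma$ generate $M$ and let $x$ be admissible. Call $t\in(0,T)$ \emph{good} if $x_t$ and $m_t$ are square integrable. When (\ref{rat}) is assumed, we require also that it holds at $t$. The times $0$ and $T$ count as good. For good $t>0$ put $e_t=E\,\Gamma^*(t,m_t)$, and let $e_0=0$. Thus $e_T=E\,\Gamma^*(T,\tv)$. For good $t<T$ we have $e_t=E[m_ty_t-\Gamma(t,y_t)]$. This is finite, because $\Gamma(t,y_t)$ lies between an affine function of $y_t$ and $\Gamma(t,0)+m_ty_t$. Finally put
\[
Q_{s,t}=E\int_s^tc(r,x_s+z_r)\,dr .
\]

\begin{lemma}\label{Lstep}
Let $s<t$ be good. Let $Y$ and $\xi$ be independent of each other, with the laws of $y_s$ and $z_t-z_s$, and coupled with $m_t$ in any way. Then
\begin{equation}\label{one}
e_t-e_s\ge E[m_t(Y+\xi)]-E[m_sy_s]-Q_{s,t}.
\end{equation}
\end{lemma}

\pf By definition $\Gamma^*(t,m_t)\ge m_t(Y+\xi)-\Gamma(t,Y+\xi)$. By (\ref{bell}), $E\,\Gamma(t,Y+\xi)\le E\,\Gamma(s,y_s)+Q_{s,t}$. $\quad\square$

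\medskip
We shall use the following \emph{averaging} several times. For $a\in(0,h)$ consider the grid made of $0$, $T$ and the points of $a+h\mathbb Z$ in $(0,T)$. For almost every $a$ all its points are good. We sum (\ref{one}) over the steps of the grid and take the mean over $a$. A sum $\sum f(t_i)$ over the interior points then becomes $h^{-1}\int_0^Tf(t)dt$, and the sum of the terms $Q_{s,t}$ becomes
\[
Q_h=\frac1h\int_0^hE\int_0^Tc(r,x_{r-a}+z_r)\,dr\,da .
\]
Translations are continuous in $L^2$, and $c$ is continuous with quadratic growth. Hence $Q_h\to E\int_0^Tc(r,y_r)dr$ as $h\downarrow0$.

\begin{proposition}\label{Pver}
If a potential $\Gamma$ generates $M$, then $J^I(x)\le E\,\Gamma^*(T,\tv)$ for every admissible $x$.
\end{proposition}

\pf With $Y=y_s$ and $\xi=z_t-z_s$, (\ref{one}) reads
\[
e_t-e_s+Q_{s,t}\ge E[x_s(m_t-m_s)]+E[m_tz_t]-E[m_sz_s].
\]
Since $E[\tv z_T]=0$, averaging gives $e_T+Q_h\ge I_h(x)$. Let $h\downarrow0$. $\quad\square$

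\begin{definition}\label{Dreg}
An equilibrium $(M,x)$ is \emph{regular} if $M$ is generated by a potential $\Gamma$ with $J^I(x)=E\,\Gamma^*(T,\tv)$, and $\sup_{t<T}Ey_t^2<\infty$.
\end{definition}

\subsection{Covariances}

We write
\[
\langle X,Y\rangle_h=\frac1hE\int_0^T\Delta_hX_t\,\Delta_hY_t\,dt,\qquad
\|X\|_h^2=\langle X,X\rangle_h ,
\]
and $\|\cdot\|$ for the norm of $L^2(P)$. A square integrable martingale $X$ starting at zero satisfies $\|X\|_h^2=h^{-1}\int_{T-h}^TEX_t^2dt\le\|X_T\|^2$.

Under (\ref{rat}) we have $E[y_t(m_{t+h}-m_t)]=0$ for almost every $t$. We may therefore replace $x$ by $-z$ in (\ref{Ih}). Since $\Delta_hz_t$ is independent of $\tv$ and $m_{t-h}$, this gives
\begin{equation}\label{Icov}
I_h(x)=\frac1hE\int_0^Tm_t\,\Delta_hz_t\,dt=\langle m,z\rangle_h .
\end{equation}

We also need an elementary inequality. Call $X$ and $Y$ \emph{comonotone} if they are nondecreasing functions of a common random variable. For square integrable comonotone variables,
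\begin{equation}\label{cov}
\operatorname{cov}(X,Y)\ge\tfrac14\,E|X-EX|\;E|Y-EY| .
\end{equation}
Indeed, let $F$ and $G$ be the distribution functions. Hoeffding's identity gives
\[
\operatorname{cov}(X,Y)=\iint\big(F(a)\wedge G(b)-F(a)G(b)\big)\,da\,db\ge\int F(1-F)\int G(1-G).
\]
Moreover $\int F(1-F)=\frac12E|X-X'|\ge\frac12E|X-EX|$, where $X'$ is an independent copy of $X$.

\section{The insider's problem and the equilibrium}

Our main result is the following.

\begin{theorem}\label{T1}
Let $\tv$ be non-constant with finite variance, and let the fee satisfy Assumption \ref{A}. Then the market of Section 2 has a regular equilibrium $(M,x)$. The rule $M$ takes all its values in the closed convex hull of the support of $\tv$, and for the equilibrium strategy the upper limit in (\ref{JI}) is a limit.
\end{theorem}

\pf See Appendix 1.

\medskip
The idea is to charge the running cost at finitely many dates only. At such a date the insider can move the order flow from $y$ to any $\eta$ by a block trade, filled at the fair value that belongs to $\eta$. The potential just before the date is then a supremum of affine functions, so it is convex. At the optimal $\eta$ the fair value does not jump, so it remains a martingale. For a value with finitely many outcomes, Brouwer's theorem gives a terminal condition for which this martingale ends with the right law. We then refine the dates and the law together.

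The next result shows that the irregular strategies serve only to attain a profit that ordinary strategies already approach.

\begin{proposition}\label{Pac}
Let $(M,x)$ be a regular equilibrium and let $\varepsilon>0$. There is a strategy with a bounded trading rate $\theta$, and with $p_t\theta_t$ bounded, such that $E\int_0^T(\tv-p_t)\theta_tdt\ge J^I(x)-\varepsilon$.
\end{proposition}

\pf See Appendix 2.

\section{The two parties' profits}

Let $J^0$ be the maximum of $E[\tv\xi]$ over all couplings of $\tv$ with a variable $\xi$ that has the law of $z_T$. This is the insider's profit against a fiduciary (Back et al.\ (2021)). For normal $\tv$ it equals $\sigma_{\tv}\|z_T\|$. In an equilibrium we write $L=\limsup_{h\downarrow0}I_h(x)$. For a proportional fee we also write
\[
K=\int_0^Tk_t\sigma_t^2\,dt,\qquad A=\int_0^T|k_t'|\,Ey_t^2\,dt .
\]
By (\ref{cprop}), (\ref{JI}) and (\ref{JM}),
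\begin{equation}\label{split}
J^I=L+\tfrac12(K-A),\qquad J^M=\tfrac12(K+A).
\end{equation}

\begin{theorem}\label{T2}
Under Assumption \ref{A}, every regular equilibrium satisfies $L\le J^0\le J^I$. For a proportional fee we have in addition $A\le\min(K,2L)$, and
\[
\max\big(J^0,\tfrac12K\big)\le J^I\le J^0+\tfrac12K,\qquad \tfrac12K\le J^M\le K .
\]
In particular $J^M>J^I$ is possible only if $K>J^0$.
\end{theorem}

\pf By (\ref{ito}) with $x=0$, we have $Q_{0,T}=E\int u(t,z_t)dz_t=0$. Lemma \ref{Lstep} with $s=0$ and $t=T$ now gives $J^I=e_T\ge J^0$.

The bound on $L$ is of a type due to De Meyer (2010). Take a good grid with interior points $t_1<\dots<t_N$ and $t_0=0$. Put $\xi_i=z_{t_i}-z_{t_{i-1}}$, $\zeta_i=E[\xi_i|\F^y_{t_i}]$ and $\zeta=\sum\zeta_i$. Then $\sum E[m_{t_i}\xi_i]=E[\tv\zeta]$. For convex $f$, Jensen's inequality gives
\[
Ef(\zeta_1+\dots+\zeta_i)\le Ef(\zeta_1+\dots+\zeta_{i-1}+\xi_i),
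\]
and $\xi_i$ is independent of $\zeta_1,\dots,\zeta_{i-1}$. By induction $Ef(\zeta)\le Ef(z_T)$ for all convex $f$. By Strassen's (1965) theorem on martingale couplings there is then a variable $\xi$ with the law of $z_T$ and $E[\xi|\tv,\zeta]=\zeta$. So $E[\tv\zeta]\le J^0$. Averaging over grids and using (\ref{Icov}), we get $I_h(x)\le J^0$.

For a proportional fee, (\ref{mono}) gives
\[
J^I=e_T\ge-\Gamma(T,0)\ge-\int_0^Tc(t,0)\,dt=\tfrac12K .
\]
By (\ref{split}) this says $A\le2L$, while $J^I\ge L$ says $A\le K$. The remaining bounds follow from (\ref{split}). $\quad\square$

\medskip
The inequality $L\le J^I$ means that the insider is, on balance, a recipient of fees. By trading against the noise traders she competes with the market maker, and she is paid his margin for doing so.

Aase and \O ksendal (2019) use a normal value with $\sigma_{\tv}=0.3$, $\sigma=0.2$, $T=10$ and $k_t=\kappa(T-t)$. Then $J^0\approx0.190$ and $K=2\kappa$, so the market maker cannot be ahead unless $\kappa>0.094$. Their computations place the crossing near $0.06$. The solution concept does not explain this difference. In their formulation too, Kyle's intensity gives the insider at least $J^0$, and $Ey_t^2\le\sigma^2t$ gives $J^M\le K$.

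\section{Price informativeness}

\begin{theorem}\label{T3}
(a) Under Assumption \ref{A}, in every regular equilibrium $E[\tv|\F^y_t]\to\tv$ in $L^2$ as $t\uparrow T$.

(b) Fix the law of $\tv$, let $u=\kappa(T-t)y$, and choose any regular equilibrium for each $\kappa$. As $\kappa\to\infty$, $E[\tv|\F_t^y]\to E\tv$ in $L^2$ for every $t<T$, and
\[
J^I-\tfrac12K\to0,\qquad J^M-\tfrac12K\to0 .
\]
\end{theorem}

\pf See Appendix 3.

\medskip
A large fee thus delays price discovery without preventing it. Both profits grow linearly in $\kappa$ and their difference vanishes, whatever the law of $\tv$. In the limit the insider's information is worth nothing to her, since an uninformed trader earns $K/2$ in the example at the end of Section 2.

\section{Illustrations of the theoretical results}

\subsection{General}

Both examples are checked in the same way. Let $b$ have the law of $z$. We exhibit a potential $\Gamma$ and an order flow $y$, adapted to $b$, such that $m_t=\partial_y\Gamma(t,y_t)$ satisfies $dm_t=\lambda_tdb_t$ and (\ref{pde}) is an equality along $y$. We put $\tv=m_T$, so that (\ref{rat}) holds. It\^o's formula for $m_ty_t-\Gamma(t,y_t)$ gives
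\[
E\,\Gamma^*(T,\tv)=E\int_0^T\big(\sigma^2\lambda_t-c(t,y_t)\big)dt .
\]
In the filtration enlarged by $\tv$ we shall have $b=z+a$, where $z$ is the noise process, $a_t=\int_0^t\alpha_sds$ and $E\alpha_t^2\le C/(T-t)$. Then $\|\Delta_ha_t\|\le C\sqrt h$ and $\int_0^T\|\Delta_ha_t\|dt\le Ch$, so $\|a\|_h\to0$. By (\ref{Icov}), the strategy $x=y-z$ has $L=\lim\langle m,b\rangle_h=E\int\sigma^2\lambda_tdt$. Proposition \ref{Pver} now shows that we have a regular equilibrium.

\subsection{A normal value}

Let $\sigma$ be constant and $k_t=\kappa(T-t)$. Put $\lambda_t=(\Lambda-k_t)^+$, where $\Lambda>0$ is determined by $\sigma^2\int_0^T\lambda_t^2dt=\sigma_{\tv}^2$. Let $t_0=\inf\{t\ge0:\lambda_t>0\}$ and
\[
\Gamma(t,y)=\tfrac12\lambda_ty^2-\tfrac12\sigma^2\int_0^t(\lambda_s+k_s)\,ds .
\]
Then (\ref{pde}) holds for $t\ne t_0$, with equality if $t>t_0$ or $y=0$. Take $m_t=\int_0^t\lambda_sdb_s$, with $y_t=0$ for $t\le t_0$ and $y_t=m_t/\lambda_t$ afterwards. The Gaussian bridge has the drift $\alpha_t=\lambda_t(\tv-m_t)/\int_t^T\lambda_s^2ds$, which satisfies the required bound. The insider holds $x=-z$ up to $t_0$, and then trades at the rate $\alpha_t-\kappa y_t/\lambda_t$. From $J^I=E\,\Gamma^*(T,\tv)$ and (\ref{split}),
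\[
J^I+J^M=\sigma^2\int_0^T\max(\Lambda,k_t)\,dt,\qquad J^I-J^M=\frac{\sigma_{\tv}^2}{\Lambda}>0 .
\]
We have $t_0=0$ exactly when $\kappa\le\sqrt3\,\sigma_{\tv}/(\sigma T^{3/2})$. For larger fees the price stands still until $t_0=T-(3\sigma_{\tv}^2/\kappa^2\sigma^2)^{1/3}$. Table 1 uses the parameters of Section 5.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
\hline\hline
$\kappa$ & 0 & .045 & .070 & .500\\
\hline
$t_0$ & 0 & 0 & 0 & 7\\
$J^I$ & .190 & .202 & .214 & .575\\
$J^M$ & 0 & .070 & .098 & .515\\
\hline\hline
\end{tabular}
\caption{The start of price discovery and the two profits.}
\end{table}

\subsection{A market in which the market maker's profit dominates}

Let $\sigma=T=1$. Let $k$ be smooth and nonincreasing, equal to $21$ on $[0,1-\varepsilon]$, with $k_1=0$. Put $\ell_t=3(1-t)+22-k_t\ge1$ and
\[
\Gamma(t,y)=\tfrac14y^4+\tfrac12\ell_ty^2-\tfrac12\int_0^t(\ell_s+k_s)\,ds,\qquad
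dy_t=\frac{k_t'\,y_t}{3y_t^2+\ell_t}\,dt+db_t .
\]
Then (\ref{pde}) is an equality, and $m_t=y_t^3+\ell_ty_t$ is a martingale with $\lambda_t=3y_t^2+\ell_t$. The value is $\tv=y_1^3+22y_1$. The drift of $y$ is smooth with bounded derivatives. By Bismut's formula, conditioning on $y_1$ adds the drift
\[
\alpha_t=E\Big[\frac1{1-t}\int_t^1\frac{\partial y_s}{\partial y_t}\,db_s\;\Big|\;y_t,y_1\Big],
\]
so $E\alpha_t^2\le C/(1-t)$. We obtain a regular equilibrium, and $x$ is absolutely continuous.

We have $y=b$ on $[0,1-\varepsilon]$. The moments of $y$ are bounded uniformly in $\varepsilon$, because its drift points towards zero. Hence $\tv\to b_1^3+b_1$ in $L^2$ as $\varepsilon\downarrow0$, and $E\tv^2\to22$. Dropping the quartic term of $\Gamma(1,\cdot)$, we find
\[
J^I=E\,\Gamma^*(1,\tv)\le\frac{E\tv^2}{44}+\frac12\Big(\frac32+22\Big)\to12.25 .
\]
On the other hand $J^I+J^M=E\int_0^1\big(3y_t^2+3(1-t)+22\big)dt\to25$. So $J^M>J^I$ for all small $\varepsilon$.

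\section{Suggestions for further research}

We have not proved uniqueness, nor that every equilibrium is regular. For the schedule $\kappa(T-t)y$ we do not know whether some law of $\tv$ puts the market maker ahead. Theorem \ref{T2} excludes this for small $\kappa$, and by Theorem \ref{T3} any lead vanishes as $\kappa\to\infty$. The step (\ref{step}) makes sense for several assets, but our proofs of Lemmas \ref{Ldiff} and \ref{Luni} use the order of the real line.

\section{Conclusions}

Once the insider may trade irregularly, with fees computed as for split orders, the market with a non-fiduciary market maker has an equilibrium for every non-constant value of finite variance and every fee satisfying Assumption \ref{A}. In regular equilibria the insider is never worse off than against a fiduciary. The market maker can earn more than she does, but with a proportional fee this requires $K>J^0$. A very large linear fee is shared equally between the two, and it postpones price discovery to the announcement.

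\section{Appendix 1.\\ Proof of Theorem 1.}

Choose increasing finite partitions $\mathcal P_n$ that generate $\sigma(\tv)$, such that $E[\tv|\mathcal P_n]$ is not constant. Let $\nu^n$ be the law of this variable. In Steps 1--3 we fix $n\ge2$ and mostly omit it from the notation. The atoms of $\nu^n$ are $v_1<\dots<v_N$, with masses $\nu_j>0$. We put $\delta=T/n$ and $t_i=i\delta$.

\subsection*{Step 1. A backward and a forward recursion}

For $\psi\in\R^N$ let $F_n(y)=\max_j(v_jy-\psi_j)$. Going backwards in $i$, define
\begin{align}
G_i(y)&=E\,F_{i+1}(y+z_{t_{i+1}}-z_{t_i}),&&0\le i<n,\nonumber\\
F_i(y)&=\sup_{\eta}\big\{G_i(\eta)+G_i'(\eta)(y-\eta)-\delta c(t_i,\eta)\big\},&&0<i<n.\label{step}
\end{align}
Suppose that $F_{i+1}$ is convex and not affine, with slopes in $[v_1,v_N]$. Then $G_i$ is smooth, $G_i''>0$, and $G_i'$ takes values in $[v_1,v_N]$. The function $\eta\mapsto G_i(\eta)+G_i'(\eta)(y-\eta)$ has derivative $G_i''(\eta)(y-\eta)$. By Assumption \ref{A}(ii), the supremum in (\ref{step}) is therefore attained, and all maximizers lie in $[y\wedge(-R),\,y\vee R]$. The function $F_i$ is a finite supremum of affine functions with different slopes in $[v_1,v_N]$. So it has the properties assumed for $F_{i+1}$, and the induction continues.

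If $\eta$ is a maximizer, then $G_i'(\eta)$ is a subgradient of $F_i$ at $y$. Since $G_i'$ is strictly increasing, the smallest maximizer $S_i(y)$ is nondecreasing in $y$. Where $F_i$ is differentiable, the maximizer is unique and
\begin{equation}\label{env}
G_i'(S_i(y))=F_i'(y).
\end{equation}

Put $\Gamma^n(t,y)=E\,F_{i+1}(y+z_{t_{i+1}}-z_t)$ for $t_i\le t<t_{i+1}$, and $\Gamma^n(T,\cdot)=F_n$. Taking $\eta=y$ in (\ref{step}) gives $G_i\le F_i+\delta c(t_i,\cdot)$. Hence, for $0\le s<t\le T$,
\begin{align}
E\,\Gamma^n(t,y+z_t-z_s)&\le\Gamma^n(s,y)+\delta\sum Ec(t_i,y+z_{t_i}-z_s),\label{belln}\\
\Gamma^n(t,y)&\le\Gamma^n(s,y)+\delta\sum c(t_i,y).\label{monon}
\end{align}
The sums run over $i<n$ with $s<t_i\le t$. For (\ref{monon}) we use Jensen's inequality between the dates.

Let $b$ have the law of $z$. Define $y$ by $y_0=0$, by $dy=db$ between the dates, and by $y_{t_i}=S_i(y_{t_i-})$ for $0<i<n$. There is no jump at $T$. Put $m_t=\partial_y\Gamma^n(t,y_t)$. Each $y_{t_i-}$ has a density, so by (\ref{env}) $m$ does not jump. Thus $m$ is a bounded continuous martingale,
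\[
dm_t=\lambda_t\,db_t,\qquad\lambda_t=\partial_{yy}\Gamma^n(t,y_t)>0,
\]
and $m_T$ takes values in $\{v_1,\dots,v_N\}$. Let $\mu_j(\psi)=P(m_T=v_j)$.

The jumps do not increase $((|y|-R)^+)^4$. It\^o's formula and Gronwall's lemma for this function give
\begin{equation}\label{mom}
\sup_tEy_t^4\le C,
\end{equation}
with $C$ independent of $n$ and $\psi$.

Now follow the quantity $m_ty_t-\Gamma^n(t,y_t)$. It starts at $-G_0(0)$. Between $t_i$ and $t_{i+1}-$ its mean increases by $E[m_T(b_{t_{i+1}}-b_{t_i})]$. At $t_i$ it jumps by $-\delta c(t_i,y_{t_i})$, by (\ref{step}) and (\ref{env}). It ends at $\psi_j$ on the event $\{m_T=v_j\}$. Therefore
\begin{equation}\label{energy}
\sum_j\psi_j\mu_j(\psi)=E\,\Gamma^{n*}(T,m_T)=-G_0(0)+E[m_Tb_T]-\delta\sum_{0<i<n}Ec(t_i,y_{t_i}).
\end{equation}

\subsection*{Step 2. Matching the law of the value}

\begin{lemma}
There is $\psi$ such that $\mu_j(\psi)=\nu_j$ for all $j$.
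\end{lemma}

\pf We first show that $\mu$ is continuous. Let $\psi^k\to\psi$. By backward induction $G_i^k$, $(G_i^k)'$ and $F_i^k$ converge locally uniformly, since the Lipschitz constants are bounded and the maximizers stay in compact sets. It follows that $S_i^k(y^k)\to S_i(y)$ whenever $y^k\to y$ and $F_i$ is differentiable at $y$. By forward induction $y_T^k\to y_T$ a.s. Almost surely a single index attains the maximum in $F_n(y_T)$, so $m^k_T=m_T$ for large $k$. This proves continuity.

By (\ref{monon}), $G_0(0)\ge F_n(0)-C=-\min_j\psi_j-C$. Then (\ref{mom}) and (\ref{energy}) give $\sum\psi_j\mu_j(\psi)\le\min_j\psi_j+C_n$, where $C_n$ does not depend on $\psi$. Consequently
\[
\sum_j\psi_j\big(\nu_j-\mu_j(\psi)\big)\ge\big(\min_j\nu_j\big)\big(\max_j\psi_j-\min_j\psi_j\big)-C_n .
\]
The continuous field $\nu-\mu(\psi)$ maps the subspace $\{\sum\psi_j=0\}$ into itself, and it points outwards on a large sphere in that subspace. By Brouwer's theorem it has a zero. $\quad\square$

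\medskip
Fix such a $\psi$. Adding a constant to its coordinates changes neither $y$ nor $m$, so we may assume $G_0(0)=0$. Now $m_T$ has law $\nu^n$ and $m_0=0$. Put
\[
L_n=E[m_Tb_T]=E\int_0^T\sigma_t^2\lambda_t\,dt\in\big[0,\sigma_{\tv}\|z_T\|\big].
\]
For every stopping time $\tau$, the variable $m_\tau$ is dominated by $\tv$ in the convex order. So the variables $m_\tau^2$ are uniformly integrable, over all $n$ and $\tau$.

\subsection*{Step 3. The noise trades and the insider's gain}

Let $f_j(t,y)=P(m_T=v_j\,|\,y_t=y)$. These functions are obtained from the indicators of $N$ consecutive nondegenerate intervals by Gaussian convolutions and compositions with the maps $S_i$. For $t<T$ they are positive and smooth in $y$. The indicators satisfy
\[
f_j(y)f_k(y')\ge f_j(y')f_k(y)\qquad\text{for }j<k,\ y<y'.
\]
Composition with a nondecreasing map preserves this property. So does Gaussian convolution, by the composition formula for totally positive kernels (Karlin (1968)): the new determinant is the integral, over $\eta<\eta'$, of the old determinant times the corresponding nonnegative determinant of the Gaussian kernel. Hence
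\[
\alpha^j_t=\sigma_t^2\,\partial_y\log f_j(t,y_t)
\]
is nondecreasing in $j$.

Let $\alpha_t=\alpha_t^j$ on $\{m_T=v_j\}$. The bounded martingale $f_j(t,y_t)$ has differential $\partial_yf_j\,db_t$, so
\[
E\int_0^T|\alpha_t|\,dt=\sum_jE\int_0^T\sigma_t^2|\partial_yf_j(t,y_t)|\,dt<\infty .
\]
Put $a_t=\int_0^t\alpha_sds$ and $z^n=b-a$. Apply Girsanov's theorem under each measure $P(\,\cdot\,|\,m_T=v_j)$. It shows that $\int\sigma^{-1}dz^n$ is a Brownian motion in the filtration generated by $m_T$ and $b$. So $z^n$ can serve as the noise trades. Differentiating $\sum f_j=1$ and $\sum v_jf_j=\partial_y\Gamma^n$, we also get
\begin{equation}\label{alpha}
E[\alpha_t|\F^b_t]=0,\qquad E[m_T\alpha_t|\F_t^b]=\sigma_t^2\lambda_t .
\end{equation}

\begin{lemma}\label{Luni}
$\displaystyle\lim_{h\downarrow0}\,\sup_n\big|\langle m^n,z^n\rangle_h-L_n\big|=0$.
\end{lemma}

\pf We have $\langle m,b\rangle_h=h^{-1}\int_{T-h}^TE[m_Tb_t]dt$, which differs from $L_n$ by at most $C\sqrt h$. It remains to estimate $\langle m,a\rangle_h$.

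The process $D_t=E[\,|m_T-m_t|\;|\,\F^b_t]=\sum_j|v_j-m_t|f_j(t,y_t)$ is continuous and $D_T=0$. For $\varepsilon>0$ let $\tau$ be the first time that $D_t\le\varepsilon$. Given $\F_t^b$, the variables $m_T$ and $\alpha_t$ are comonotone. So (\ref{cov}) and (\ref{alpha}) give $\sigma_t^2\lambda_t\ge\frac14D_t\,E[\,|\alpha_t|\;|\,\F^b_t]$, and hence
\begin{equation}\label{var}
E\int_0^\tau|\alpha_t|\,dt\le4L_n/\varepsilon .
\end{equation}
Also $E|m_T-m_\tau|=ED_\tau\le\varepsilon$. By uniform integrability $\|m_T-m_\tau\|\le\omega(\varepsilon)$, where $\omega$ does not depend on $n$ and $\omega(0+)=0$.

Let a superscript $\tau$ denote stopping at $\tau$. For $t-h<s<t$, the variable $1_{\{\tau<s\}}\Delta_hm^\tau_t$ is $\F^b_s$-measurable. So $\langle m^\tau,a-a^\tau\rangle_h=0$ by (\ref{alpha}), and
\[
|\langle m,a\rangle_h|\le\|m-m^\tau\|_h\|a\|_h+\|m^\tau\|_h\|a^\tau\|_h
\le2\|z_T\|\,\omega(\varepsilon)+\sigma_{\tv}\|a^\tau\|_h .
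\]
The process $a^\tau$ is the difference of the stopped processes $b^\tau$ and $(z^n)^\tau$. Each is a martingale, in its own filtration, with variance rate at most $\max\sigma^2$. Thus $E|\Delta_ha_t^\tau|^4\le Ch^2$. H\"older's inequality and (\ref{var}) give
\[
\|a^\tau\|_h^2\le\Big(\frac1hE\int_0^T|\Delta_ha^\tau_t|\,dt\Big)^{2/3}
\Big(\frac1hE\int_0^T|\Delta_ha^\tau_t|^4dt\Big)^{1/3}\le C\varepsilon^{-2/3}h^{1/3}.
\]
The constants do not depend on $n$. Let first $h$ and then $\varepsilon$ tend to zero. $\quad\square$

\subsection*{Step 4. The limit of the potentials}

We pass to subsequences without changing notation. Let $L_n\to L$. We have $y_t^n-y^n_{t_i}=b_t-b_{t_i}$ on $[t_i,t_{i+1})$. By (\ref{mom}) and the continuity and growth of $c$, the identity (\ref{energy}) therefore becomes
\begin{equation}\label{energy2}
E\,\Gamma^{n*}(T,m_T^n)=L_n-E\int_0^Tc(t,y^n_t)\,dt+o(1).
\end{equation}
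In particular the left side is bounded. Since $Em^n_T=0$,
\[
\Gamma^n(T,y)\ge E\big[m^n_Ty-\Gamma^{n*}(T,m^n_T)\big]\ge-C .
\]
Then (\ref{monon}) gives $\Gamma^n(t,y)\ge-C(1+y^2)$, and (\ref{belln}) gives $E\,\Gamma^n(t,z_t)\le C$. For $t>0$ these two bounds control $\frac12\int_{y-1}^{y+1}\Gamma^n(t,\eta)d\eta$, which is at least $\Gamma^n(t,y)$ by convexity. So $\Gamma^n(t,y)$ is bounded in $n$ for each $t>0$ and $y$.

By (\ref{monon}) and Helly's selection theorem, a subsequence converges for all $t\in(0,T]$ and all rational $y$. By convexity it converges locally uniformly in $y$, for each $t$. Call the limit $\Gamma$. Fatou's lemma in (\ref{belln}) shows that $\Gamma$ is a potential. Let $M$ be its right derivative in $y$. The values of $M$ lie in the closed convex hull of the support of $\tv$, since this holds for the slopes of each $\Gamma^n$.

\subsection*{Step 5. The limit of the fair values}

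The martingale property gives $E\int_0^{T-h}|m^n_{t+h}-m^n_t|^2dt\le h\sigma_{\tv}^2$. So the $m^n$ are bounded in mean square in the Sobolev space $H^{1/4}(0,T)$, which is compactly embedded in $L^2(0,T)$. The laws of $(m_T^n,z^n,m^n)$ are therefore tight in $\R\times C[0,T]\times L^2(0,T)$. By Skorokhod's theorem we may assume that these triples converge almost surely to a triple $(\tv,z,m)$, in which $\tv$ and $z$ have the prescribed laws. By uniform integrability $m^n\to m$ in $L^2(dt\times dP)$, and along a subsequence also almost everywhere.

Let $\F_t$ be generated by the restriction of $m$ to $(0,t)$, viewed as an element of $L^2(0,t)$. Let $\G_t$ be generated by $\F_t$, $\tv$ and $(z_s)_{s\le t}$. We use the version $m_t=\limsup_kk\int_{t-1/k}^tm_sds$, set to zero where this is infinite. It is progressively measurable for $(\F_t)$.

The increments of $z^n$ after $t$ are independent of $m^n_T$ and of the past of $(z^n,m^n)$. Independence passes to the limit, so $\int\sigma^{-1}dz$ is a $(\G_t)$-Brownian motion. Likewise the martingale property passes to the limit in the form
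\[
E\Big[\Theta\int_t^{t'}(\tv-m_s)\,ds\Big]=0
\]
for $t<t'\le T$ and every bounded continuous function $\Theta$ of $m|_{(0,t)}$. Divide by $t'-t$ and let $t'\downarrow t$ at a Lebesgue point of $s\mapsto m_s\in L^2(P)$. We obtain
\begin{equation}\label{mart}
m_t=E[\tv|\F_t]\qquad\text{for almost every }t .
\end{equation}
For fixed $h$ we have $\langle m^n,z^n\rangle_h\to\langle m,z\rangle_h$. Lemma \ref{Luni} therefore gives
\begin{equation}\label{gain}
\lim_{h\downarrow0}\langle m,z\rangle_h=L .
\end{equation}

\subsection*{Step 6. The order flow}

The processes $y^n$ need not converge, so we construct $y$ directly. For $t<T$ the function $\partial_y\Gamma^n(t,\cdot)$ is strictly increasing. Thus $y^n_t$ is a function of $m^n_t$, and for almost every $t$ it is defined on the new probability space with its original law. By (\ref{mom}) and Fatou's lemma, $E\liminf_n|y_t^n|^4\le C$.

By Lemma \ref{Ldiff}, for almost every $t$ the function $M(t,\cdot)$ is continuous. For such $t$, convexity implies that $\partial_y\Gamma^n(t,\cdot)\to M(t,\cdot)$ locally uniformly. So, for almost every $(t,\omega)$, every finite cluster point of $(y_t^n)$ belongs to
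\[
\Xi_t=\{\eta:\ M(t,\eta)=m_t\}.
\]
Hence $\Xi_t$ is a nonempty closed interval, and its distance $d_t$ from zero is at most $\liminf_n|y^n_t|$.

By Assumption \ref{A}(ii), the infimum of $c(t,\cdot)$ over $\Xi_t$ is attained in the compact set $\{\eta\in\Xi_t:|\eta|\le R\vee d_t\}$. Let $y_t$ be the smallest minimizer in this compact set. Put $y_t=0$ if $\Xi_t$ is empty, or if $t$ lies in a fixed Borel null set containing the exceptional times. Then $y_t$ is a Borel function of $(t,m_t)$, and $\sup_tEy_t^2<\infty$.

For $\varepsilon>0$ the function $c(t,\eta)+\varepsilon\eta^4$ is bounded below and tends to infinity with $|\eta|$. By the choice of $y_t$,
\[
c(t,y_t)\le\liminf_n\big(c(t,y^n_t)+\varepsilon|y_t^n|^4\big)\qquad\text{almost everywhere.}
\]
Apply Fatou's lemma and (\ref{mom}), and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{cost}
E\int_0^Tc(t,y_t)\,dt\le\liminf_nE\int_0^Tc(t,y_t^n)\,dt .
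\end{equation}

\subsection*{Step 7. Conclusion}

Put $x=y-z$. Since $M(t,y_t)=m_t$ almost everywhere, $x$ is admissible. We have $\F^y_t\subset\F_t$, and for almost every $t$ the variable $m_t$ is a.s.\ a function of $y_t$. So (\ref{mart}) implies (\ref{rat}). By (\ref{Icov}) and (\ref{gain}), $I_h(x)\to L$. Then (\ref{energy2}) and (\ref{cost}) give
\[
J^I(x)\ge\limsup_nE\,\Gamma^{n*}(T,m^n_T).
\]
For each $\eta$ we have $\Gamma^{n*}(T,m_T^n)\ge m^n_T\eta-\Gamma^n(T,\eta)$. Hence $\liminf_n\Gamma^{n*}(T,m^n_T)\ge\Gamma^*(T,\tv)$, and the case $\eta=0$ supplies a constant lower bound. By Fatou's lemma $J^I(x)\ge E\,\Gamma^*(T,\tv)$. Proposition \ref{Pver} shows that equality holds and that no admissible strategy does better. Thus $(M,x)$ is a regular equilibrium. $\quad\square$

\section{Appendix 2.\\ Proof of Proposition \ref{Pac}.}

The quantity $I_h(x)-Q_h$ is an average over grids. So there is a good grid $0=t_0<t_1<\dots<t_N<t_{N+1}=T$, with $\Gamma$ continuous at its interior times, such that
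\begin{equation}\label{blocks}
\sum_{i=1}^NE[(\tv-m_{t_i})\chi_i]-E\int_0^Tc(t,\bar x_t+z_t)\,dt>J^I(x)-\varepsilon .
\end{equation}
Here $\chi_i=x_{t_i}-x_{t_{i-1}}$, and $\bar x_t=x_{t_i}$ on $[t_i,t_{i+1})$.

Let $\tau$ be the first time that $|z_t|+|\bar x_t|\ge\ell$. For small $\eta>0$, let $\theta_t=\chi_i/\eta$ if $t\in(t_i,t_i+\eta]$ and $t<\tau$, and let $\theta_t=0$ otherwise. Then $\theta$ is bounded. When $\theta_t\ne0$, we have $t>t_1$ and the new order flow lies in $[-2\ell,2\ell]$, so the price is bounded. In particular (\ref{acprofit}) holds for this strategy.

Let $\eta\downarrow0$. On $\{t_i<\tau\}$ the amount paid at fair value for the $i$th block tends to
\[
\Gamma(t_i,y_{t_i})-\Gamma(t_i,y_{t_i}-\chi_i)\le m_{t_i}\chi_i ,
\]
where $y$ and $m$ are the equilibrium processes. These amounts are bounded uniformly in $\eta$. Now let $\ell\to\infty$. In this iterated limit the positions converge to $\bar x$ in $L^2(dt\times dP)$. By dominated convergence, the lower limit of the profits is at least the left side of (\ref{blocks}). $\quad\square$

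\section{Appendix 3.\\ Proof of Theorem 3.}

In this appendix $m_t=E[\tv|\F^y_t]$ for all $t\in(0,T)$, and $m_{T-}$ is its limit in $L^2$. The Cauchy--Schwarz inequality and the martingale property give, for $0<t<T$,
\begin{equation}\label{loc}
\begin{split}
\frac1hE\int_0^t\Delta_hm_r\,\Delta_hz_r\,dr&\le C\|m_t\|,\\
\frac1hE\int_t^T\Delta_hm_r\,\Delta_hz_r\,dr&\le C\sqrt{T-t}\;\|m_{T-}-m_{t-h}\| .
\end{split}
\end{equation}
Here $C$ depends only on $\sigma$ and $T$.

\medskip
(a) Fix $t<T$ and $h<t$. Remove from each grid its points in $[t,T)$, and let $s$ be the last remaining interior point. On the steps up to $s$ use Lemma \ref{Lstep} with the actual order flow and noise increment. By (\ref{rat}), a step from $r'$ to $r$ contributes $E[m_r(z_r-z_{r'})]-Q_{r',r}$.

On the step from $s$ to $T$ take $Y=y_s$. Choose $\xi$ so that, given $y_s$, it has the law of $z_T-z_s$ and is comonotone with $\tv$. Since $E[\tv|y_s]=m_s$, inequality (\ref{cov}) gives
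\[
E[\tv(Y+\xi)]-E[m_sy_s]=E[\tv\xi]\ge\tfrac14E|\xi|\,E|\tv-m_s|\ge C^{-1}\sqrt{T-t}\;E|\tv-m_{T-}| .
\]
In the last step we used $E|\tv-m_{T-}|\le2E|\tv-m_s|$.

Since $\sup_rEy_r^2<\infty$, removing the grid points changes $Q_h$ by at most $C(T-t+h)$. Averaging, and then using (\ref{Icov}) and (\ref{loc}), we get
\[
e_T+Q_h-I_h(x)\ge\sqrt{T-t}\,\Big(C^{-1}E|\tv-m_{T-}|-C\|m_{T-}-m_{t-h}\|\Big)-C(T-t+h).
\]
By regularity the left side tends to zero along a sequence $h\downarrow0$. Dividing by $\sqrt{T-t}$ and letting $t\uparrow T$, we conclude that $E|\tv-m_{T-}|=0$.

\medskip
(b) The constants below do not depend on $\kappa$. On every step $(s,t)$ of a grid, take $\xi$ comonotone with $m_t$, and take $Y$ independent of both. Since $Em_t=0$, (\ref{cov}) gives
\[
E[m_t(Y+\xi)]\ge C^{-1}\sqrt{t-s}\;E|m_t| .
\]
Averaging (\ref{one}), we obtain
\[
J^I+Q_h\ge\frac1{C\sqrt h}\int_h^TE|m_t|\,dt-\frac1h\int_0^TE[m_ty_t]\,dt .
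\]
Now $E(x_{r-a}+z_r)^2\le Ey_{r-a}^2+Ch$ for $0<a<h$. By (\ref{cprop}) it follows that $Q_h\le\frac12(A-K)+C\kappa h$. By (\ref{split}) and Theorem \ref{T2}, the left side is therefore at most $J^0+C\kappa h$. Theorem \ref{T2} also gives $A\le2J^0$, so that
\[
\int_0^TE[m_ty_t]\,dt\le\sigma_{\tv}\sqrt{TA/\kappa}\le C\kappa^{-1/2}.
\]
Consequently
\[
\int_h^TE|m_t|\,dt\le C\big(h^{1/2}+\kappa h^{3/2}+(\kappa h)^{-1/2}\big).
\]
With $h=\kappa^{-3/4}$ the right side is $O(\kappa^{-1/8})$. Since $E|m_t|$ is nondecreasing in $t$, we get $m_t\to0$ in $L^1$ for each $t<T$. The squares of conditional expectations of $\tv$ are uniformly integrable, so the convergence holds in $L^2$.

Finally, (\ref{Icov}) and (\ref{loc}) give $L\le C\|m_t\|+C\sigma_{\tv}\sqrt{T-t}$ for every $t<T$. Since $0\le A\le2L$, both $L$ and $A$ tend to zero. The statement about profits now follows from (\ref{split}). $\quad\square$

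\end{document}
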